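# The Price of Exact Regret in Diversified Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ann, Hwang and Oh (2026) introduced the diversified multinomial logit (DMNL) bandit and bounded an *approximate* regret, assuming that the diversity function is $\omega$-strict submodular. We ask whether this assumption makes the approximation unnecessary. It does, at a computational price that we determine. With $N$ items, assortments of size $K$, and $O(KN^p)$ evaluations of the diversity function per round, our algorithm has regret

$$\tilde O\Big(d\sqrt{T/K}\Big)+O\Big(T\,\frac{\log(1+\omega K\Delta_p)}{\omega K^2}\Big),\qquad \Delta_p=\frac{(1-\omega)^p-(1-\omega)^K}{1-(1-\omega)^K},$$

against the true optimum, where $d$ is the feature dimension and $T$ the horizon. For $\omega\le 1/2$ the second term is optimal up to an absolute constant, even for policies that know the parameters and make $(N/(44K^3))^{p+1}$ evaluations. Exact regret of order $\sqrt T$ is therefore attainable, and its worst-case cost is quasi-polynomial, with an exponent that we identify. We also find the exact optimal ratio for maximizing a strict submodular function with $O(N^p)$ queries, for every $p$. For the example functions of Ann et al., we obtain exact regret in polynomial time.

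## 1 Introduction

A platform that displays $K$ out of $N$ items has to choose them while it is still learning what its users want. Multinomial logit (MNL) bandits are the usual model of this task. When all items earn the same revenue, the best display consists of the $K$ most relevant items, so the only difficulty is statistical.

The DMNL model of Ann, Hwang and Oh (2026) makes a varied display more attractive. Variety is scored by a monotone submodular function, and the best assortment can no longer be found by sorting. Ann et al. therefore compare their learner with a fraction $1-\frac1{e+1}$ of the optimal reward, and bound this approximate regret by $\tilde O(d\sqrt{T/K})$. Their proof introduces *$\omega$-strict submodularity*: whenever the diversity of a set increases, every remaining marginal gain must shrink by a factor $1-\omega$. They use this condition to keep an optimistic objective submodular.

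There are two reasons to look at the condition again. First, a constant fraction of the optimum is a weak benchmark in this model. Under the standard boundedness assumption, every assortment of $K$ items earns at least $K/(K+e)$, so for $K\ge8$ every policy that fills the display has nonpositive $(1-\frac1{e+1})$-regret. Second, geometric decay of marginal gains is strong enough to change the optimization problem itself. This leads to our question.

> *Under strict submodularity, can a learner compete with the true optimum, and how many evaluations of the diversity function does that take?*

Our contributions are as follows.

- **Approximation guarantee.** For every $\omega$, $K$ and $p$, we give the exact best ratio for maximizing an $\omega$-strict submodular function with $O(N^p)$ queries (Theorem 1).

- **Algorithmic design.** Our algorithm, Core-UCB, secures diversity with a small *core* of items and fills the other slots by relevance. It needs no forced exploration, no non-degeneracy of the features, and no positive lower bound on the diversity parameter.

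- **Regret guarantee.** We prove matching upper and lower bounds on the regret caused by a query budget (Theorems 2 and 3). When $N=T$ and $K\approx\log^2T$, regret $T^{1/2+o(1)}$ costs $N^{(1+o(1))\log T/(2\log\frac1{1-\omega})}$ queries per round (Corollary 4).

- **Tractable diversity functions.** For fixed $\omega$, the examples of Ann et al. admit exact regret $\tilde O(d\sqrt{T/K})$ in polynomial time (Proposition 5).

## 2 Related Work

**Contextual MNL bandits.** Efficient algorithms with exact regret are known for the ordinary MNL model (Oh and Iyengar, 2021; Lee and Oh, 2024, 2025). The closest work to ours is Ann et al. (2026). The DMNL model, strict submodularity, and the device of appending the diversity score to the feature vector are theirs. They also test an exhaustive search over all $\binom NK$ assortments. Our estimation step uses standard tools: a likelihood bound in Hellinger distance (Zhang, 2006) and the elliptical potential argument (Abbasi-Yadkori et al., 2011).

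**Submodular maximization and submodular bandits.** Greedy selection achieves the ratio $1-1/e$ (Nemhauser et al., 1978). Nemhauser and Wolsey (1978) showed that running greedy from every seed of size $p-1$ is optimal among algorithms with $O(N^p)$ queries. Theorem 1 extends their hierarchy to strict functions, and our hard functions adapt their idea of an optimum that stays invisible until a query contains $p+1$ of its elements. Our analysis of greedy uses an exchange argument like that of Ohsaka and Yoshida (2015).

Other refinements of $1-1/e$ use curvature (Conforti and Cornuéjols, 1984; Sviridenko et al., 2017) or sharpness (Pokutta et al., 2020). Curvature limits how far marginal gains may fall, whereas strictness forces them to fall. Downie et al. (2022) restrict the size of the queried sets. Tajdini et al. (2024) balance greedy selection against enumeration when the submodular function itself is unknown. None of these works treats strict functions.

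## 3 Preliminaries

### 3.1 Notations and Definitions

Throughout, $2\le K\le N$, $\omega\in(0,1)$ and $\rho=1-\omega$. We write $g(B\mid A)=g(A\cup B)-g(A)$ and

$$\langle j\rangle=1+\rho+\dots+\rho^{j-1},\qquad \langle0\rangle=0 .$$

We often use $\langle i+j\rangle=\langle i\rangle+\rho^i\langle j\rangle$ and $\langle j\rangle\le\min\{j,1/\omega\}$. In particular, $1-1/\langle j\rangle=\rho\langle j-1\rangle/\langle j\rangle\le\rho$ for $j\ge1$.

The integer $p\ge1$ indexes the query budget, and $q=p-1$. Define

$$\Delta_j=1-\frac{\langle j\rangle}{\langle K\rangle}=\rho^j\frac{\langle K-j\rangle}{\langle K\rangle},\qquad \varepsilon_p=\frac{\log(1+\omega K\Delta_p)}{\omega K}.\tag{1}$$

Since $u/(1+u)\le\log(1+u)\le u$, we have for $p<K$

$$\frac{\rho^p}{2K^2}\le\varepsilon_p\le\Delta_p\le\rho^p.\tag{2}$$

**Definition 1** (Strict submodularity; Ann et al., 2026). For $K\le L\le\infty$, let $\mathcal G_L$ be the class of monotone submodular functions $g:\{S\subseteq[N]:|S|\le L\}\to[0,1]$ such that

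$$g(i\mid S')\le\rho\,g(i\mid S)\quad\text{whenever } S\subseteq S',\ i\notin S',\ g(S)\ne g(S').$$

All conditions are imposed only on sets in the domain.

Ann et al. define diversity on feasible assortments, which is the case $L=K$. Their examples extend to all sets.

### 3.2 Problem Setting

**DMNL contextual bandits.** In round $t$ the learner receives features $\mathbf x_{t1},\dots,\mathbf x_{tN}\in\mathbb R^d$ and a value oracle for a diversity function $g_t$. Both may be chosen adversarially. It offers a set $S_t$ of at most $K$ items and observes a choice $i_t\in S_t\cup\{0\}$. With $\mathbf z_{ti}(S)=[\mathbf x_{ti},g_t(S)]$ and $\mathbf z_{t0}(S)=\mathbf 0$, the choice probabilities are

$$P_t(i\mid S,\mathbf w^*)=\frac{\exp(\mathbf z_{ti}(S)^\top\mathbf w^*)}{1+\sum_{j\in S}\exp(\mathbf z_{tj}(S)^\top\mathbf w^*)},$$

where $\mathbf w^*=[\boldsymbol\theta^*,\lambda^*]$ is unknown. The reward is the probability that some item is chosen. Writing $\operatorname{sig}(z)=e^z/(1+e^z)$, it equals

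$$R_t(S)=\operatorname{sig}(f_t(S)),\qquad f_t(S)=\log\sum_{i\in S}\exp(\mathbf x_{ti}^\top\boldsymbol\theta^*)+\lambda^*g_t(S).$$

**Exact regret.** We study $\mathcal R(T)=\sum_{t=1}^T\big[\max_{|S|\le K}R_t(S)-R_t(S_t)\big]$, with no approximation factor.

**Assumption 1** (Boundedness). $\|\mathbf x_{ti}\|_2\le1$, and $\mathbf w^*$ lies in $\mathcal W=\{[\boldsymbol\theta,\lambda]:\|[\boldsymbol\theta,\lambda]\|_2\le1,\ \lambda\ge0\}$.

**Assumption 2** (Strict submodularity). $g_t\in\mathcal G_K$ for every $t$.

Both follow from the assumptions of Ann et al.

## 4 Main Results

### 4.1 Approximation Guarantee of Seeded Greedy

We first consider diversity alone. *Seeded greedy* starts from each set of $q=p-1$ items and repeatedly adds an item of largest marginal gain until it has $K$ items. It returns the best set found, using $O(KN^p)$ queries.

For an integer $n$ with $2\le n\le L-q$, and for $0\le y<L-q$, put

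$$n_y=\min\{n,\,L-q-y\},\qquad a_y=\prod_{j=1}^{y}\Big(1-\frac1{\langle n_j\rangle}\Big).\tag{3}$$

**Theorem 1** (Exact approximation hierarchy). *Fix $\omega$ and $1\le p<K\le L\le\infty$. Take $n=K-q$ in (3), and let*

$$\Gamma_p=\frac{\langle q\rangle+\rho^q\sum_{y=0}^{n-1}a_y}{\langle K\rangle}.$$

*For every $g\in\mathcal G_L$, seeded greedy returns a set of value at least $\Gamma_p\max_{|S|\le K}g(S)$. Every randomized algorithm with $o(N^{p+1})$ queries has worst-case expected ratio at most $\Gamma_p+o(1)$ on $\mathcal G_L$, as $N\to\infty$.*

**Discussion of Theorem 1.** For plain greedy the formula gives

$$\Gamma_1=1-\Big(1-\frac1{\langle K\rangle}\Big)^K\quad(L=\infty),\qquad \Gamma_1=\frac{1-K\rho^{K-1}/\langle K\rangle}{1-\rho^{K-1}}\quad(L=K).$$

Letting $\omega\to0$ with $L=\infty$ recovers the ratios of Nemhauser and Wolsey (1978). Strictness begins to matter at $\omega\asymp1/K$. If $L=\infty$, $K\to\infty$ and $\omega K\to c>0$, then $\Gamma_p\to1-\exp(-c/(1-e^{-c}))$ for every fixed $p$. This limit is thus the threshold for polynomially many queries. The proof is in Appendix B.

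### 4.2 Algorithm

By Theorem 1, diversity alone is easy to approximate when $\omega K$ is large. Relevance makes the problem hard again, because each slot spent on diversity is taken from a more relevant item. The algorithm therefore looks for small sets that supply most of the diversity.

**Parameter estimation.** Write $\mathbf z_{si}=\mathbf z_{si}(S_s)$. Let $\hat{\mathbf w}_t$ minimize $\mathcal L_t(\mathbf w)=-\sum_{s<t}\log P_s(i_s\mid S_s,\mathbf w)$ over $\mathcal W$. For a confidence level $\delta\in(0,1)$, set

$$\mathbf V_t=\mathbf I+\frac1{K^2}\sum_{s<t}\sum_{i\in S_s}\mathbf z_{si}\mathbf z_{si}^\top,\qquad \Lambda=\log\frac{(3T)^{d+1}}\delta,\qquad\alpha=31\sqrt\Lambda,$$

and let $\mathcal C_t=\{\mathbf w\in\mathcal W:\|\mathbf w-\hat{\mathbf w}_t\|_{\mathbf V_t}\le\alpha\}$.

**Optimism at a fixed diversity level.** For $\gamma\in[0,1]$, define

$$u_{ti}(\gamma)=\max_{\mathbf w\in\mathcal C_t}[\mathbf x_{ti},\gamma]^\top\mathbf w,\qquad \tilde f_t(S,\gamma)=\log\sum_{i\in S}\exp u_{ti}(\gamma).$$

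Every point of $\mathcal C_t$ has $\lambda\ge0$, so both quantities are nondecreasing in $\gamma$. Once $\gamma$ is fixed, the items can be ranked individually.

**Cores.** A *core* is either a set of $p$ items or a set visited at any step of seeded greedy on $g_t$. There are $O(N^p)$ cores.

> **Algorithm 1: Core-UCB$(p)$.** In each round $t$:
>
> 1. Compute $\mathcal C_t$, all cores $Y$, and their values $g_t(Y)$.
> 2. Complete each core $Y$ to a $K$-set $S(Y)$, using the remaining items with the largest $u_{ti}(g_t(Y))$.
> 3. Offer a set $S(Y)$ that maximizes $\tilde f_t(S(Y),g_t(Y))$, and observe $i_t$.

A round takes $O(KN^p)$ queries and $O(N^{p+1})$ convex programs in dimension $d+1$. We assume that convex programs are solved exactly.

### 4.3 Regret Bound

We begin with the lower bound.

**Theorem 2** (Regret lower bound). *There is an absolute constant $c>0$ with the following property. Let $1\le p<K$ and $N\ge44K^3$. For every randomized policy that makes at most $(N/(44K^3))^{p+1}$ queries per round, some instance satisfying Assumptions 1 and 2 has*

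$$\mathbb E\,\mathcal R(T)\ge c\,(1-\omega)^6\,\frac{T\varepsilon_p}{K}.$$

*This holds even if the policy knows $\mathbf w^*$, every $g_t$ belongs to $\mathcal G_\infty$, and sets of any size may be queried.*

**Discussion of Theorem 2.** The instance has popular items, which add no diversity, and slightly less relevant niche items. A small hidden set of niche items attains the maximum diversity. A policy that cannot find it must either give up diversity or use extra niche items. Each extra item closes only a fixed fraction of the remaining gap, which produces the logarithm in (1). The proof is in Appendix C.

The next theorem shows that Core-UCB attains this bound.

**Theorem 3** (Regret upper bound of Core-UCB). *Let Assumptions 1 and 2 hold, and let $1\le p\le K$. With probability at least $1-\delta$, Core-UCB$(p)$ satisfies*

$$\mathcal R(T)\le140\,\alpha\sqrt{\frac{2(d+1)T\log(1+T)}K}+430\,\frac{T\varepsilon_p}K .$$

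**Discussion of Theorem 3.** The first term is $\tilde O(d\sqrt{T/K})$, the rate that Ann et al. prove for approximate regret. By (2), and since $\varepsilon_K=0$, the choice $p=\min\{K,\lceil\log T/(2\log(1/\rho))\rceil\}$ gives this rate for exact regret.

Now let $\omega\le1/2$, and let $N$ be large enough in terms of $K$ and $p$ that Core-UCB fits the budget of Theorem 2. The two theorems then show that the least possible long-run loss per round is $\Theta(\varepsilon_p/K)$, with absolute constants.

The case $p=1$ is the $O(NK)$ budget of the algorithm of Ann et al. Optimal rewards lie between $2/(2+e)$ and $1$, so the best approximation factor at this budget is

$$1-\Theta\Big(\frac{\log(1+\omega K)}{\omega K^2}\Big).$$

In particular, every policy with that budget has linear exact regret on some instance. Raising $p$ changes only the logarithmic factor while $\omega K\Delta_p>1$. After that point, the loss falls geometrically in $p$.

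**Corollary 4** (The price of exact regret). *Fix $\omega$, $d$ and $\nu\in[1/2,1)$, and let $N=T$ and $K=\lceil\log^2T\rceil$. For worst-case expected regret at most $T^{\nu+o(1)}$, it is necessary and sufficient to make*

$$N^{(1-\nu+o(1))\log T/\log(1/\rho)}$$

*queries per round. With polynomially many queries, the worst-case regret is $T^{1-o(1)}$.*

The examples of Ann et al. have additional structure that removes this barrier. After scaling into $[0,1]$, their categorical functions have form (i) below, and their categorical level functions have form (ii).

**Proposition 5** (Explicit diversity functions). *Let Assumptions 1 and 2 hold. Suppose that each $g_t$ is given explicitly in one of two forms:*

*(i) each item has one category, and $g_t(S)$ is a nondecreasing function of the number of categories in $S$;*

*(ii) each item $i$ has a set $A_i$ of attributes, and $g_t(S)=\kappa\big(1-\exp(-\sum_{b\in\bigcup_{i\in S}A_i}c_b)\big)$ with all $c_b\ge\log(1/\rho)$.*

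*Then exact regret $\tilde O(d\sqrt{T/K})$ is attainable with high probability, in time polynomial in the input size and in $(2T/\omega)^{1/\omega}$.*

Theorem 3, Corollary 4 and Proposition 5 are proved in Appendix D.

## 5 Conclusion

Strict submodularity allows a DMNL learner to compete with the true optimum. With about $N^p$ queries per round, the unavoidable loss per round is of order $\varepsilon_p/K$, and $\sqrt T$ regret requires quasi-polynomially many queries in the worst case. Our matching bounds concern this computational term, and we do not claim that the statistical term is optimal. The two bounds differ by a factor $O((1-\omega)^{-6})$, which matters only as $\omega\to1$.

# Appendix

## A Strict Submodularity

### A.1 Greedy Prefixes

**Lemma A.1.** *Let $g\in\mathcal G_L$, and let $A,B$ be disjoint with $|A\cup B|\le L$ and $|B|\le n$. Order $B$ greedily, starting from $A$. Let $B_j$ be its first $j$ elements, or all of $B$ if $j>|B|$. Then for $0\le j\le n$,*

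$$g(B_j\mid A)\ge\frac{\langle j\rangle}{\langle n\rangle}\,g(B\mid A).$$

*Proof.* Let $b_j$ be the $j$-th element and $m_j$ its gain, with $m_j=0$ for $j>|B|$. For $j<|B|$, the greedy rule gives $g(b_{j+1}\mid A\cup B_{j-1})\le m_j$. If $m_j>0$, strictness then gives $m_{j+1}\le\rho m_j$. If $m_j=0$, submodularity gives $m_{j+1}=0$.

Hence $m_j/\rho^{j-1}$ is nonincreasing. So are its running averages with weights $\rho^{j-1}$, which equal $g(B_j\mid A)/\langle j\rangle$. ∎

For a $K$-set $O$, let $O_j$ denote its greedy prefixes starting from $\emptyset$. Since $g$ takes values in $[0,1]$, the lemma gives

$$g(O)-g(O_j)\le\Delta_j\,g(O)\le\Delta_j.\tag{4}$$

### A.2 Strict Functions with a Hidden Optimum

Fix $n\ge2$ and a set $H$ of size $k=q+n\le L$, and define $n_y,a_y$ by (3). For $|S|\le q$, let $F_H(S)=\langle|S|\rangle$. For $q\le|S|\le L$, put $x=(|S\cap H|-q)_+$ and $y=|S|-q-x$, and let

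$$F_H(S)=\langle q\rangle+\rho^q\Big(\sum_{j<y}a_j+\langle x\rangle a_y\Big).\tag{5}$$

The last term is read as zero when $x=0$. Let $F^0(j)$ be the value that these formulas give for $|S|=j$ and $x=0$.

**Lemma A.2.**

*(a) $F_H(H)=\langle k\rangle$, and $F_H(S)=F^0(|S|)$ whenever $|S\cap H|\le p$.*

*(b) All marginal gains of $F_H$ are nonnegative, and adding any item to $S$ multiplies each of them by at most $\rho$. In particular, $\omega F_H\in\mathcal G_L$.*

*(c) Let $L=\infty$ and $D=1-F_H/\langle k\rangle$. Then $0\le D(S)\le\min\{\rho,1-1/k\}^{|S|}$, and the same bound holds with $F^0(|S|)$ in place of $F_H(S)$. For $\xi\in(0,1)$, the function $\min\{F_H/\langle k\rangle,1-\xi\}$ belongs to $\mathcal G_\infty$.*

*Proof.* (a) The set $H$ has $(x,y)=(n,0)$. If $|S\cap H|\le p$, then $x\le1$, and (5) takes the same value at $(1,y)$ and $(0,y+1)$.

(b) For $|S|\le q$, every marginal gain equals $\rho^{|S|}$. For $|S|\ge q$, adding an item raises exactly one of $x,y$ by one, and

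$$F_H(i\mid S)=\begin{cases}\rho^{q+x}a_y,&i\in H,\\[2pt]\rho^qa_y\big(1-\langle x\rangle/\langle n_{y+1}\rangle\big),&i\notin H.\end{cases}$$

When $x=0$, both lines are read as $\rho^qa_y$. This also covers an item of $H$ that raises $y$ because $|S\cap H|<q$. Since $|S|+1\le L$, we have $x\le n_{y+1}$, so the gains are nonnegative.

Raising $y$ multiplies $a_y$ by at most $\rho$ and does not increase $n_{y+1}$. It therefore multiplies both lines by at most $\rho$. Raising $x$ multiplies the first line by $\rho$. For the second line, write $m=n_{y+1}$ and note that

$$\langle m\rangle-\langle x+1\rangle=\rho^{x+1}\langle m-x-1\rangle\le\rho\big(\langle m\rangle-\langle x\rangle\big).$$

Monotonicity, submodularity and strictness follow. Every gain at $S$ is at most $\rho^{|S|}$, so $F_H\le1/\omega$.

(c) Here $a_y=a^y$ with $a=1-1/\langle n\rangle$. Summing the geometric series gives

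$$D(S)=\frac{\rho^{|S|}\langle k-|S|\rangle}{\langle k\rangle}\quad(|S|\le q),\qquad D(S)=\frac{\rho^{q+x}a^y\langle n-x\rangle}{\langle k\rangle}\quad(|S|\ge q).\tag{6}$$

Each added item thus multiplies $D$ by $1-1/\langle m\rangle$ for some $1\le m\le k$. This factor is at most $\min\{\rho,1-1/k\}$.

The marginal gain of the truncated function is $\min\{F_H(i\mid S)/\langle k\rangle,\ (D(S)-\xi)_+\}$. Adding an item to $S$ multiplies both entries by at most $\rho$. ∎

**Lemma A.3.** *Let $H$ be a uniformly random $k$-subset of $U\subseteq[N]$. Call $S$ revealing if $|S\cap U|\le M_0$ and $|S\cap H|>p$. Suppose that $g_H$ agrees with a fixed function $g^0$ on all sets that are not revealing. If an algorithm makes at most $Q$ queries to $g_H$, then its output is revealing with probability at most $(Q+1)(kM_0/|U|)^{p+1}$.*

*Proof.* Fix the algorithm's randomness and run it on $g^0$. Its queries and output are then at most $Q+1$ sets that do not depend on $H$. Each is revealing with probability at most $\binom{M_0}{p+1}(k/|U|)^{p+1}$. If none is revealing, the run on $g_H$ is identical. ∎

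## B Proof of Theorem 1

**Guarantee.** Let $O$ be an optimal $K$-set. Let $S_0=O_q,S_1,\dots,S_n$ be the greedy run from the seed $O_q$, with gains $\mu_y=g(S_{y+1})-g(S_y)$.

For $0\le y<n$ we construct a set $E_y\subseteq O\setminus S_y$ with $|E_y|\le n_y$, so that $|S_y\cup E_y|\le L$. Put $r_y=g(E_y\mid S_y)/\langle n_y\rangle$. Lemma A.1 with $j=1$ gives $\mu_y\ge r_y$.

Start with $E_0=O\setminus O_q$. Given $E_y$ with $y\le n-2$, Lemma A.1 provides $E'\subseteq E_y$ with $|E'|\le n_{y+1}$ and $g(E'\mid S_y)\ge\langle n_{y+1}\rangle r_y$. Set $E_{y+1}=E'\setminus S_{y+1}$. Monotonicity gives $g(E_{y+1}\mid S_{y+1})\ge g(E'\mid S_y)-\mu_y$, and hence

$$r_{y+1}\ge r_y-\mu_y/\langle n_{y+1}\rangle .$$

Define $C_{n-1}=1$ and $C_y=1+(1-1/\langle n_{y+1}\rangle)C_{y+1}$. Then $C_0=\sum_{y<n}a_y$. Also $C_y\le1+\rho C_{y+1}$, so $C_y\le\langle n-y\rangle\le\langle n_y\rangle$.

We claim that $\sum_{j\ge y}\mu_j\ge C_yr_y$. This holds for $y=n-1$. By backward induction,

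$$\sum_{j\ge y}\mu_j\ge\mu_y\Big(1-\frac{C_{y+1}}{\langle n_{y+1}\rangle}\Big)+C_{y+1}r_y\ge C_yr_y,$$

because the coefficient of $\mu_y$ is nonnegative. Taking $y=0$ and using (4),

$$g(O)-g(S_n)\le\Big(1-\frac{C_0}{\langle n\rangle}\Big)\big(g(O)-g(O_q)\big)\le\Big(1-\frac{C_0}{\langle n\rangle}\Big)\Delta_q\,g(O)=(1-\Gamma_p)\,g(O).$$

**Optimality.** Use Lemma A.2 with $k=K$ and a uniformly random $H\subseteq[N]$. A feasible set with at most $p$ items of $H$ has $F_H$-value at most $F^0(K)=\Gamma_pF_H(H)$.

For finite $L$, apply Lemma A.3 to $\omega F_H$ with $U=[N]$ and $M_0=L$. The output contains more than $p$ items of $H$ with probability $o(1)$, which proves the claim.

For $L=\infty$, use the truncation in Lemma A.2(c). It is constant on sets larger than some $M_0\ge K$ that does not depend on $N$. The same argument bounds the ratio by $\Gamma_p/(1-\xi)+o(1)$, and $\xi>0$ is arbitrary. ∎

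## C Lower Bound

### C.1 Proof of Theorem 2

**The instance.** Let $n=\min\{K-q,\lceil1/\omega\rceil\}\ge2$ and $k=q+n$. Set

$$\sigma=\frac{\rho^q}{\langle k\rangle},\qquad\beta=\frac{\rho^2}{55},\qquad\tau=\frac{\beta^2}{1+K\sigma},\qquad\eta=\frac{K\sigma\tau}2,\qquad\xi=\frac{\beta^3\varepsilon_p}{12}.$$

Each of $\tau,\eta,\xi$ is at most $\beta^2$.

Take $\boldsymbol\theta^*=\mathbf e_1/2$ and $\lambda^*=1/2$. There are $K$ *popular* items with feature $\mathbf 0$. The other items form the set $U$ of *niche* items, with feature $2\log(1-\eta)\mathbf e_1$. Thus $\exp(\mathbf x_{ti}^\top\boldsymbol\theta^*)$ equals $1$ for popular items and $1-\eta$ for niche items.

In each round, independently draw a uniform $k$-subset $H$ of $U$. Using the function $F_H$ with $L=\infty$, set

$$g_t(S)=\min\{F_H(S\cap U)/\langle k\rangle,\ 1-\xi\}.$$

Popular items never change $g_t$, so $g_t\in\mathcal G_\infty$ by Lemma A.2(c).

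**The policy misses $H$.** We have $11K^2\ge K+6+K(16+2\log K)$. By Lemma A.2(c) and (2), every set of at least $11K^2$ niche items therefore has

$$D\le\rho^{K+6}e^{-16}K^{-2}\le\xi .$$

So Lemma A.3 applies in each round, conditionally on the past, with $M_0=11K^2$ and $|U|\ge N/2$. With the stated query budget $Q$,

$$\mathbb P(|S_t\cap H|>p)\le(Q+1)(22K^3/N)^{p+1}\le2\cdot2^{-(p+1)}\le\tfrac12 .$$

**The cost of missing $H$.** Let $\chi(j)=-\log(1-j\eta/K)$. For $0\le j<K$,

$$\chi(j+1)-\chi(j)\in[\eta/K,\ 2\eta/K]=[\sigma\tau/2,\ \sigma\tau].\tag{7}$$

Let $S^\circ$ consist of $H$ and $K-k$ popular items. Then $f_t(S^\circ)=\log K-\chi(k)+(1-\xi)/2$.

A feasible set $S$ with $j$ niche items, at most $p$ of them in $H$, has

$$f_t(S)\le\log K-\chi(j)+\frac{F^0(j)}{2\langle k\rangle}.$$

The right side increases on $0\le j\le q$, since each step adds at least $\sigma/2-\sigma\tau$. We may therefore assume $j=q+y$ with $y\ge0$. With $a=1-1/\langle n\rangle$, formula (6) gives

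$$f_t(S^\circ)-f_t(S)\ge G(y)-\frac\xi2,\qquad G(y)=\frac{\sigma\langle n\rangle a^y}2+\chi(q+y)-\chi(q+n).$$

Define $M\ge2$ by $\beta^M=\tau$. If $y\le Mn$, then Lemma C.1(a) below, the inequality $5^M\ge M+4$, and (7) give

$$G(y)\ge\frac{n\sigma}4(5\beta)^M-n\sigma\tau\ge\frac{Mn\sigma\tau}4 .$$

If $y>Mn$, then (7) gives $G(y)\ge(M-1)n\sigma\tau/2\ge Mn\sigma\tau/4$ as well.

Write $z=K\sigma$. Then $M=2+\log(1+z)/\log(1/\beta)\ge\beta(1+\log(1+z))$. Using $z\ge\log(1+z)$ and then Lemma C.1(b),

$$\frac{Mn\sigma\tau}4\ge\frac{\beta^3}4\cdot\frac nK\cdot\frac{z\,(1+\log(1+z))}{1+z}\ge\frac{\beta^3}4\cdot\frac nK\log(1+z)\ge\xi .$$

Hence $f_t(S^\circ)-f_t(S)\ge\xi/2$.

On the interval $[f_t(S^\circ)-\xi/2,\ f_t(S^\circ)]$ the exponential lies in $[1,2K]$, so $\operatorname{sig}'\ge1/(8K)$ there. Thus $R_t(S^\circ)-R_t(S)\ge\xi/(16K)$. The policy offers such a set $S$ with probability at least $1/2$ in every round, so its expected regret is at least $T\xi/(32K)$. Some fixed sequence of hidden sets attains this bound. ∎

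### C.2 Technical Lemma for Theorem 2

**Lemma C.1.** *With the notation above:*

*(a) $\langle n\rangle\ge n/2$ and $a^n\ge5\beta$.*

*(b) $\frac nK\log(1+K\sigma)\ge\varepsilon_p/3$.*

*Proof.* Since $\log(1/\rho)\le\omega/\rho$, we have $\rho^{1/\omega-1}\ge1/e$.

(a) From $\rho^j\ge1-j\omega$ and $(n-1)\omega<1$ we get $\langle n\rangle\ge n/2$. Next, $a=\rho\langle n-1\rangle/\langle n\rangle\ge\rho(1-1/n)$, and $n-2<1/\omega-1$. Therefore $a^n\ge\rho^n/4\ge\rho^2/(4e)\ge5\beta$.

(b) If $n=\lceil1/\omega\rceil$, use $n\ge1/\omega$ and $\sigma\ge\omega\rho^q\ge\omega\Delta_p$.

Otherwise $k=K$ and $n<1/\omega$. Then $\langle K\rangle\ge K\rho^{K-1}$ gives $K\sigma\le\rho^{1-n}\le e$, so $\log(1+K\sigma)\ge K\sigma/3$. Finally, $n\sigma\ge\Delta_q\ge\Delta_p\ge\varepsilon_p$. ∎

## D Regret Upper Bound of Algorithm 1

### D.1 Technical Lemmas

**Lemma D.1** (A good core exists). *For every $g\in\mathcal G_K$ and every $K$-set $O$, some core $Y$ satisfies*

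$$\big(g(O)-g(Y)\big)_++\frac{|Y\setminus O|}K\le14\,\varepsilon_p .$$

*Proof.* Let $m$ be the smallest minimizer of $J(j)=\rho^j\Delta_p+j/K$ over the integers $j\ge0$. We show that $J(m)\le3.5\varepsilon_p$, and that some core makes the left side at most $4J(m)$.

Put $u=\omega K\Delta_p$. If $u\le1$, then $J(0)\le\varepsilon_p/\log2$. If $u>1$, take $j=\lceil\log(1+u)/\omega\rceil$. Then $\rho^j\Delta_p\le\Delta_p/(1+u)\le\varepsilon_p$ and $j/K\le(1+1/\log2)\varepsilon_p$. In both cases $J(m)\le3.5\varepsilon_p$.

If $m=0$, take $Y=O_p$ and apply (4).

Now let $m\ge1$, which forces $p<K$. From $J(m)<J(m-1)$ we get $\omega\rho^{m-1}\Delta_p>1/K$, and so $\omega\rho^{p+m-1}>1/K$. For every integer $s\ge1$, maximizing over $\omega$ gives

$$\omega(1-\omega)^s\le\frac{1}{(s+1)(1+1/s)^s}\le\frac1{2(s+1)} .$$

Hence $K>2(p+m)$. With $j=m+1$, this gives $q+2j\le K$.

Let $S_0=O_q,\dots,S_j$ be the greedy run from $O_q$, and let $O'=O_{q+j}$. Each set $S_y\cup O'$ has at most $q+2j\le K$ items. By Lemma A.1 and $\langle j\rangle\le1/\omega$, the greedy step at $S_y$ gains at least $\omega(g(O')-g(S_y))$. Together with (4), this yields

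$$g(O')-g(S_j)\le\rho^j\Delta_q,\qquad g(O)-g(O')\le\Delta_{q+j}\le\rho^j\Delta_q .$$

Since $\langle K-p+1\rangle\le2\langle K-p\rangle$, we have $\rho\Delta_q\le2\Delta_p$. The core $Y=S_j$ therefore satisfies $g(O)-g(Y)\le4\rho^m\Delta_p$ and $|Y\setminus O|\le m+1\le2m$. ∎

**Lemma D.2** (From optimization error to regret). *Suppose that $\mathbf w^*\in\mathcal C_t$ for all $t$. Suppose also that, for some $\zeta\ge0$, each offered set $S_t$ has $K$ items and satisfies*

$$\tilde f_t(S_t,\gamma_t)\ge\max_{|S|\le K}f_t(S)-\zeta$$

*at some level $\gamma_t\in[0,g_t(S_t)]$. Then*

$$\mathcal R(T)\le140\,\alpha\sqrt{2(d+1)T\log(1+T)/K}+e^{\sqrt2}\,T\zeta/K .$$

*Proof.* Let $\Phi_t=\tilde f_t(S_t,g_t(S_t))$, which is at least $\tilde f_t(S_t,\gamma_t)$. All true and optimistic utilities lie in $[-\sqrt2,\sqrt2]$, so $\Phi_t\ge\log K-\sqrt2$. As $\operatorname{sig}'(z)\le e^{-z}$,

$$\max_{|S|\le K}R_t(S)-\operatorname{sig}(\Phi_t)\le e^{\sqrt2}\zeta/K .$$

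On $[-\sqrt2,\sqrt2]^K$, the partial derivatives of $u\mapsto\operatorname{sig}(\log\sum_ie^{u_i})$ are $e^{u_i}/(1+\sum_je^{u_j})^2\le70/K^2$. Moreover,

$$0\le u_{ti}(g_t(S_t))-\mathbf z_{ti}^\top\mathbf w^*\le2\alpha\|\mathbf z_{ti}\|_{\mathbf V_t^{-1}} .$$

Put $s_t=K^{-2}\sum_{i\in S_t}\|\mathbf z_{ti}\|^2_{\mathbf V_t^{-1}}$. The mean value theorem and the Cauchy–Schwarz inequality give

$$\operatorname{sig}(\Phi_t)-R_t(S_t)\le140\,\alpha\sqrt{s_t/K}.$$

Finally, $s_t\le2/K\le1$ and $\det\mathbf V_{t+1}\ge(1+s_t)\det\mathbf V_t$. Hence

$$\sum_ts_t\le2\log\det\mathbf V_{T+1}\le2(d+1)\log(1+T).$$

Sum over $t$ and apply the Cauchy–Schwarz inequality once more. ∎

### D.2 Proof of Theorem 3

By Lemma E.1, with probability at least $1-\delta$ we have $\mathbf w^*\in\mathcal C_t$ for all $t$. Work on this event and fix $t$.

Since $f_t$ is monotone, some optimal set $O$ has $K$ items. Take $Y$ from Lemma D.1. Exchange $|Y\setminus O|$ items of $O\setminus Y$ for the items of $Y\setminus O$, obtaining a $K$-set $S'\supseteq Y$.

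Let $v(S)=\sum_{i\in S}\exp(\mathbf x_{ti}^\top\boldsymbol\theta^*)$. Then $v(O)-v(S')\le e\,|Y\setminus O|$ and $v(S')\ge K/e$, so

$$\log v(O)-\log v(S')\le e^2\,|Y\setminus O|/K .$$

Let $Y_t$ be the core selected by the algorithm. By steps 2 and 3, and because $0\le\lambda^*\le1$,

$$\tilde f_t(S_t,g_t(Y_t))\ge\tilde f_t(S',g_t(Y))\ge\log v(S')+\lambda^*g_t(Y)\ge f_t(O)-14e^2\varepsilon_p .$$

As $Y_t\subseteq S_t$, Lemma D.2 applies with $\gamma_t=g_t(Y_t)$ and $\zeta=14e^2\varepsilon_p$. The bound follows from $14e^{2+\sqrt2}<430$. ∎

### D.3 Proof of Corollary 4

Write $b=\log T/\log(1/\rho)$. For sufficiency, use Theorem 3 and (2) with $p=\lceil(1-\nu)b\rceil$ and $\delta=1/T$.

For necessity, suppose that at most $N^{(1-\nu-2\epsilon)b}$ queries are made per round, for a small fixed $\epsilon>0$. Since $N/(44K^3)=N^{1-o(1)}$, Theorem 2 applies for large $T$ with $p=\lfloor(1-\nu-\epsilon)b\rfloor$. By (2), the regret is at least $T^{\nu+\epsilon-o(1)}$. For a polynomial budget, take $p$ to be a large constant. ∎

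### D.4 Proof of Proposition 5

For each level $\gamma\in\{0,1/T,\dots,1\}$, give item $i$ the weight $\exp u_{ti}(\gamma)$. At $\gamma=0$, take the $K$ heaviest items. At every other level, we compute a $K$-set $S$ with $g_t(S)\ge\gamma$ that is at least as heavy as every $K$-set $O$ with $g_t(O)\ge\gamma+1/T$. If there is no such $O$, we may return nothing. We then offer the set of largest weight over all levels.

For an optimal $O$, either $g_t(O)<1/T$ or some level lies in $[g_t(O)-2/T,\ g_t(O)-1/T]$. So Lemma D.2 applies with $\zeta=2/T$. It remains to compute $S$.

**Form (i).** The condition $g_t(S)\ge\gamma$ requires at least $r$ categories, for some $r$. If such $K$-sets exist, they are the bases of a matroid: the union of the rank-$r$ truncation of the category partition matroid with the uniform matroid of rank $K-r$. The matroid greedy algorithm finds the heaviest one.

**Form (ii).** We use color coding, as Bläser (2003) did for partial covering. Unless $g_t$ is identically zero, some singleton has value at least $\kappa\omega$, so $\kappa\le1/\omega$. Put $\epsilon=\omega/(2T)$, $W=\log(1/\epsilon)$ and $r=\lceil W/\omega\rceil$. Cap each $c_b$ at $W$ and round it down to a multiple of $\epsilon/r$, obtaining $\bar c_b$.

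Let $c(O)$ be the sum of $c_b$ over the attributes covered by $O$. Let $B$ consist of the $r$ covered attributes with largest $c_b$, or of all covered attributes if there are fewer. Since $c_b\ge\omega$, we have $\bar c(B)\ge\min\{c(O),W\}-\epsilon$. Therefore

$$\kappa\big(1-e^{-\bar c(B)}\big)\ge g_t(O)-2\kappa\epsilon\ge g_t(O)-1/T .$$

It thus suffices to find the heaviest $K$-set that covers some set $B$ of at most $r$ attributes with $\kappa(1-e^{-\bar c(B)})\ge\gamma$.

In time $2^{O(r)}$ times a polynomial, one can list $r$-colorings of the attributes such that every set of at most $r$ attributes receives distinct colors in one of them (Alon et al., 1995). For each coloring, run a dynamic program over the items. A chosen item may claim any unclaimed colors that occur in $A_i$, and for each such color it contributes its largest $\bar c_b$ of that color.

A state records the number of chosen items, the set of claimed colors, and the total contribution. It stores the largest item weight that reaches it. Distinct colors ensure that no attribute is counted twice, and a coloring that is injective on $B$ allows a total contribution of at least $\bar c(B)$. The running time is $2^{O(r)}=(2T/\omega)^{O(1/\omega)}$ times a polynomial. ∎

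## E Auxiliary Lemma

**Lemma E.1** (Confidence set). *If every offered set has $K$ items, then with probability at least $1-\delta$ we have $\mathbf w^*\in\mathcal C_t$ for all $t\le T$.*

*Proof.* Abbreviate $P_{si}(\mathbf w)=P_s(i\mid S_s,\mathbf w)$, and let

$$h_s(\mathbf w)=\frac12\sum_{i\in S_s\cup\{0\}}\Big(\sqrt{P_{si}(\mathbf w)}-\sqrt{P_{si}(\mathbf w^*)}\Big)^2 .$$

Every probability is at least $\mu=e^{-3}/(K+1)$. For $P,P'\ge\mu$ we have $|\log P-\log P'|\le2|\sqrt P-\sqrt{P'}|/\sqrt\mu$. Since $\mathbf z_{si}^\top\mathbf w=\log(P_{si}(\mathbf w)/P_{s0}(\mathbf w))$, it follows that

$$\sum_{i\in S_s}\big(\mathbf z_{si}^\top(\mathbf w-\mathbf w^*)\big)^2\le\frac{16K}{\mu}\,h_s(\mathbf w)\le483K^2h_s(\mathbf w).\tag{8}$$

The conditional mean of $\sqrt{P_{si_s}(\mathbf w)/P_{si_s}(\mathbf w^*)}$ is $1-h_s(\mathbf w)$. Hence

$$\exp\Big(\sum_{s<t}h_s(\mathbf w)-\tfrac12\big(\mathcal L_t(\mathbf w)-\mathcal L_t(\mathbf w^*)\big)\Big)$$

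is a nonnegative supermartingale starting at $1$. Take a $1/T$-net of $\mathcal W$ with at most $(3T)^{d+1}$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$ the exponent is at most $\Lambda$ for all $t$ and all net points.

Let $\mathbf w'$ be a net point within $1/T$ of $\hat{\mathbf w}_t$. Each loss term is $3$-Lipschitz, so $\mathcal L_t(\mathbf w')\le\mathcal L_t(\hat{\mathbf w}_t)+3\le\mathcal L_t(\mathbf w^*)+3$. By (8) and $\Lambda\ge2$,

$$\|\mathbf w'-\mathbf w^*\|_{\mathbf V_t}^2\le4+483(\Lambda+3/2)\le900\Lambda .$$

Also $\|\hat{\mathbf w}_t-\mathbf w'\|_{\mathbf V_t}^2\le(1+T)/T^2\le\Lambda$. The triangle inequality gives $\|\hat{\mathbf w}_t-\mathbf w^*\|_{\mathbf V_t}\le31\sqrt\Lambda$. ∎
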